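# The Complexity of Building a Sand Castle: Optimal Plans with Two Actions and Two Non-Goal States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the form of optimal totally ordered plans in probabilistic domains with two actions and two non-goal states, a class that contains the sand-castle benchmark. If neither action tends to flip the state, some optimal plan of each length consists of a run of one action, a balanced (Sturmian) word, and another run. In every other case, some optimal plan has a bounded number of periodic pieces. Thus one polynomial-size list of plans, independent of the transition probabilities, contains an optimum for every such domain. Plan existence is in P, and exact dynamic programming runs in polynomial time. With arbitrarily many actions, plan existence is NP-complete. With a third non-goal state, every plan is the unique optimum of some domain.

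## 1 INTRODUCTION

A totally ordered plan fixes its actions in advance and cannot react to their outcomes. Deciding whether a good one exists is NP-complete for flat probabilistic domains and NP$^{\rm PP}$-complete for succinct ones (Goldsmith, Littman, & Mundhenk 1997; Littman, Goldsmith, & Mundhenk 1998). Those papers illustrate their definitions with a small domain about building a sand castle. A variant became a standard benchmark for planners that search the space of action sequences (Majercik & Littman 1998; Hyafil & Bacchus 2003; Huang 2006).

In this paper, we ask what the best way to build a sand castle is, and whether any domain of this shape can be hard. The small number of states does not settle the question. There are $2^n$ plans of length $n$, and they can lead to $2^n$ different state distributions. Indeed, two non-goal states suffice for NP-completeness when there are many actions. For two actions, we show that all but polynomially many plans can be discarded before the transition probabilities are even known.

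The underlying task is to optimize a product of $2\times2$ matrices. Wu and He (2020) study an exact convex-hull algorithm for such problems. They prove that it takes polynomial time for pairs of $2\times2$ matrices with entries in $\{0,1\}$, and they ask about general entries. Kubo, Makino, and Sakamoto (2024) show that ordering a given list of $2\times2$ matrices is NP-hard, but is easy if the matrices are simultaneously triangularizable with nonnegative determinants. We treat all nonnegative pairs, for both minimization and maximization of a nonnegative linear objective.

Balanced words are known to be optimal in several infinite-horizon problems. These include queueing (Hajek 1985), sensor scheduling (Dance & Silander 2019), and the growth of matrix products (Bousch & Mairesse 2002; Laskawiec 2025). The last of these papers covers the maximal growth rate for all nonnegative $2\times2$ pairs. A growth rate, however, ignores the initial state and the deadline, so it does not determine an optimal finite plan.

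One of our main tools is to reverse part of a plan. This idea comes from work on extremal continuants (Motzkin & Straus 1956; Ramharter 1983), where it also leads to Sturmian words (De Luca, Edson, & Zamboni 2023). For continuants, a lexicographic comparison decides whether a reversal helps. No such rule holds for general matrices, and we use a determinant identity and Helly's theorem in its place.

### 1.1 REPRESENTING DOMAINS

A *small domain* has two actions, $a$ and $b$, two non-goal states, and any number of goal states. Execution ends when a goal is reached. Let $A$ and $B$ be the $2\times2$ matrices of transition probabilities among the non-goal states.

A totally ordered plan is a word $w$ over $\{a,b\}$. Write $M_w$ for the corresponding product of $A$'s and $B$'s. The plan fails with probability
$$F(w)=xM_wy,$$
where the row vector $x$ is the initial distribution and $y=(1,1)^T$.

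Our structure theorems apply to every *instance*, meaning any nonnegative $A,B,x,y$ of these dimensions. An action is *toggling* if its matrix has negative determinant.

### 1.2 EXAMPLE DOMAIN

In the sand-castle domain, the non-goal states are "no moat" and "moat," and $x=(1,0)$. The actions dig-moat ($a$) and erect-castle ($b$) have matrices
$$A=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}3/4&0\\q&q\end{pmatrix}.$$
Neither is toggling.

The original example has $q=1/4$, and there digging never helps. For $g=(1,1/2)^T$ we have $y\ge g$, $Ag\ge\frac34g$, and $Bg=\frac34g$. Hence $F(w)\ge(3/4)^n=F(b^n)$ for every plan of length $n$.

The benchmark version has $q=0.165$ and is less simple. Its ten-step optimum is $ababbababb$, with success probability about $0.9669$ (Majercik & Littman 1998).

### 1.3 TYPES OF PLANS

A *factor* of a word is a contiguous part of it. A *run* is a maximal nonempty factor that uses only one letter.

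A word is *balanced* if any two of its factors of equal length differ by at most one in their numbers of $a$'s. It is *nearly balanced* if deleting its first and last runs leaves a balanced word, possibly empty. The ten-step plan above is an example.

A *block* is a power of a word with at most two runs, such as $(a^kb)^r$. A word is *piecewise periodic* if it is a concatenation of at most 27 blocks. We have not tried to optimize this constant.

We use two standard facts about balanced words (Lothaire 2002, Chapter 2; Mignosi 1991).

- An unbalanced word contains both $aUa$ and $bUb$ as factors, for some word $U$.
- There are $O(n^3)$ balanced words of length $n$.

### 1.4 DECISION PROBLEMS

The input to *plan existence* is a domain with rational probabilities, a rational threshold $\theta$, and a size bound $n$ in unary. The question is whether some totally ordered plan with at most $n$ steps succeeds with probability at least $\theta$.

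We also consider *unordered plans*, which are partially ordered plans with no ordering constraints. Such a plan specifies only how often each action is used. Its *optimistic* and *pessimistic* values are the success probabilities of its best and worst orderings. In any instance, we call a word *best* if it minimizes $F$ among its rearrangements, and *worst* if it maximizes $F$ among them.

### 1.5 SUMMARY OF RESULTS

Table 1 lists the results. Its first two rows also cover the optimistic and pessimistic evaluation of unordered plans.

Table 1: Totally ordered plans of length $n$.

| non-goal states | actions | some optimal plan is | plan existence | reference |
|---|---|---|---|---|
| 2 | 2, neither toggling | nearly balanced: $O(n^5)$ candidates | in P | Sections 3, 5 |
| 2 | 2, at least one toggling | piecewise periodic: $n^{O(1)}$ candidates | in P | Sections 4, 5 |
| 2 | unbounded | — | NP-complete | Section 5 |
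| 3 | 2 | arbitrary: all $2^n$ words are needed | open | Section 5 |

## 2 BEST AND WORST PLANS

We first put instances in a normal form, and then examine three ways of rearranging a plan.

### 2.1 NORMAL FORM

Each structure theorem says that a best or worst word can be found in a fixed set of words. A word has finitely many rearrangements, so such a statement passes to limits of instances. We may therefore assume that the twelve entries of $A,B,x,y$ are positive and algebraically independent. The perturbation can keep negative determinants negative. It can also make nonnegative determinants positive, by first adding a small multiple of the identity.

Now $F>0$, and $A$, $B$, and $AB-BA$ are nonsingular. Different words have different values of $F$. Indeed, they give different polynomials in the entries, because $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ generate a free monoid.

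Through Section 4, fix a word $w=w_1\cdots w_n$ that is best or worst. Set $\sigma=1$ in the first case and $\sigma=-1$ in the second. Then
$$\sigma\bigl(F(w')-F(w)\bigr)>0\quad\text{for every rearrangement }w'\ne w.\tag{1}$$

By Perron's theorem, $A$ has a simple dominant eigenvalue with positive left and right eigenvectors. Change basis so that $A$ is diagonal and these eigenvectors become $(1,0)$ and $(1,0)^T$. For every word $W$, the top left entry of $M_W$ is then positive, as are the first coordinates of $xM_W$ and $M_Wy$.

Multiplying $A$ and $B$ by positive scalars preserves (1). The off-diagonal entries of $B$ are nonzero, since $AB-BA$ is nonsingular. After rescaling the second coordinate, we may thus assume
$$A=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad B=\begin{pmatrix}1&\beta\\ \varepsilon\beta&-\tau\end{pmatrix},$$
where $0<|\lambda|<1$, $\beta>0$, and $\varepsilon=\pm1$. The trace of $B$ is positive, so $\tau<1$. Put $\eta=\sigma\varepsilon$.

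Let $J=\operatorname{diag}(1,\varepsilon)$, and define $\langle X,Z\rangle=XJZ^T$ for row vectors $X,Z$. Both $AJ$ and $BJ$ are symmetric. Writing $W^R$ for the reverse of $W$, we obtain
$$\langle XM_W,Z\rangle=\langle X,ZM_{W^R}\rangle .$$
Let $[X,X']$ denote the determinant with rows $X$ and $X'$. Multiplicativity of determinants gives
$$\langle X,Z\rangle\langle X',Z'\rangle-\langle X,Z'\rangle\langle X',Z\rangle=\varepsilon[X,X'][Z,Z'].\tag{2}$$

Set $z=(Jy)^T$. At each *cut* $t\in\{0,\dots,n\}$, define
$$X_t=xM_{w_1\cdots w_t},\qquad Z_t=zM_{w_n\cdots w_{t+1}}.$$
Then $F(w)=\langle X_t,Z_t\rangle$. These two vectors are positive multiples of $(1,\xi_t)$ and $(1,\zeta_t)$ for real numbers $\xi_t$ and $\zeta_t$, which we call the *forward* and *backward slopes*. The factor between cuts $s\le t$ has *outer slopes* $\xi_s$ and $\zeta_t$.

Reversing $w$ and exchanging $x$ with $z$ preserves (1) and exchanges the two kinds of slope. We refer to this as *time symmetry*.

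Let $\Omega$ be the set of $\xi$ for which $(1,\xi)M_W$ has positive first coordinate for every $W$. It is an interval containing $0$ and all the slopes. The two actions map $\Omega$ into itself by
$$f_a(\xi)=\lambda\xi,\qquad f_b(\xi)=h(\xi):=\frac{\beta-\tau\xi}{1+\varepsilon\beta\xi}.$$
The denominator is positive on $\Omega$. Write $f_W$ for the map that applies the letters of $W$ from left to right. It is strictly increasing if $\det M_W>0$, and strictly decreasing otherwise.

### 2.2 THREE EXCHANGES

The first exchange moves copies of $a$ across a palindrome.

**Lemma 2.1** *Suppose $\lambda>0$. Let $\Pi$ be a palindrome containing $b$, and let $j\ge1$. Consider a factor of $w$ with outer slopes $\xi,\zeta$.*

1. *If the factor is $a^j\Pi$, then $\eta(\xi-\zeta)>0$. If it is $\Pi a^j$, then $\eta(\zeta-\xi)>0$.*
2. *If it is $a\Pi a$, then $\eta(\xi-\lambda\zeta)$, $\eta(\zeta-\lambda\xi)$, $\eta\xi$, and $\eta\zeta$ are all positive.*

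**Proof** We first show that $d=f_\Pi(0)$ is positive. If $h$ is increasing, it sends nonnegative points of $\Omega$ to positive ones, since $h(0)=\beta$. If $h$ is decreasing, it sends $[0,\beta]$ into $(0,\beta]$, since
$$h(\beta)=\frac{\beta(1-\tau)}{1+\varepsilon\beta^2}>0.$$
Multiplication by $\lambda$ preserves each of these sets, so $d>0$.

The matrix $M_\Pi J$ is symmetric. Hence $M_\Pi$ is a positive multiple of a matrix $\left(\begin{smallmatrix}1&d\\ \varepsilon d&*\end{smallmatrix}\right)$. It follows that $A^jM_\Pi-M_\Pi A^j$ is a positive multiple of $\left(\begin{smallmatrix}0&1\\-\varepsilon&0\end{smallmatrix}\right)$. Replacing $a^j\Pi$ by $\Pi a^j$ therefore changes $F$ by a positive multiple of $\varepsilon(\xi-\zeta)$. Part 1 follows from (1).

For part 2, apply part 1 to $a\Pi$ and to $\Pi a$. This gives the first two inequalities. They imply $\eta\xi>\lambda^2\eta\xi$ and $\eta\zeta>\lambda^2\eta\zeta$, which give the other two. ∎

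The second exchange reverses an arbitrary factor.

**Lemma 2.2** *Suppose $\eta=1$ and the factor $W$ between cuts $s\le t$ has $\det M_W>0$. If $\xi_s\ne\zeta_t$, then*
$$(\xi_s-\zeta_t)(\xi_t-\zeta_s)>0.$$

**Proof** Let $F=F(w)$, and let $\widetilde F$ be the value after $W$ is reversed. Then
$$F=\langle X_t,Z_t\rangle=\langle Z_s,X_s\rangle,\qquad \widetilde F=\langle Z_tM_W,X_s\rangle.$$
Put $P=\langle X_t,X_s\rangle$ and $Q=\langle Z_tM_W,Z_t\rangle=\langle Z_s,Z_t\rangle$. Two applications of (2) give
$$PQ-F\widetilde F=\varepsilon\det M_W\,[X_s,Z_t]^2,\qquad PQ-F^2=\varepsilon[X_t,Z_s][X_s,Z_t].$$
Subtracting, and using $\varepsilon=\sigma$, we get
$$[X_t,Z_s][X_s,Z_t]=\det M_W\,[X_s,Z_t]^2+\sigma F(\widetilde F-F)>0.$$
The left side is a positive multiple of $(\xi_t-\zeta_s)(\xi_s-\zeta_t)$. ∎

The third exchange transfers copies of a word from one place to another.

**Lemma 2.3** *If $\det M_U<0$, then $w$ has no factor $U^2SU^2$ with $US\ne SU$.*

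**Proof** Suppose it does. For $-2\le j\le2$, let $F_j$ be the value after this factor is replaced by $U^{2+j}SU^{2-j}$. For $j\neq0$, the resulting word differs from $w$, because $U$ and $S$ do not commute.

The eigenvalues of $M_U$ have ratio $\mu\in(-1,0)$. Diagonalizing gives $F_j=C+E\mu^j+E'\mu^{-j}$ for constants $C,E,E'$. Thus
$$F_j+F_{-j}-2F_0=(E+E')(\mu^j+\mu^{-j}-2).$$
By (1), the left side has sign $\sigma$ for both $j=1$ and $j=2$. But the last factor is negative for $j=1$ and positive for $j=2$. ∎

## 3 BALANCED PLANS

In a finite-horizon problem, the rule for choosing an action ordinarily changes as the deadline approaches. We show that, along a best or worst plan with at least four runs, a single threshold on the forward slope accounts for every action between the first and last runs. Balance follows from this.

**Theorem 3.1** *If neither action is toggling, every word has a nearly balanced best rearrangement and a nearly balanced worst rearrangement.*

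**Proof** Use the normal form, with $\lambda>0$ and $h$ increasing. A word with at most three runs is nearly balanced, so assume that $w$ has at least four.

*Step 1: locating the slopes.* The iterates $h^k(0)$ increase to a fixed point $p>0$ in $\Omega$, given by the dominant eigenvector of $B$. By Perron's theorem, applied to row vectors and to column vectors, the iterates of every forward or backward slope also converge to $p$. The convergence is monotone, so $h(\xi)>\xi$ for every slope $\xi<p$.

Consider a factor $ba^jb$, where $j\ge1$, with outer slopes $\xi,\zeta$. Lemma 2.1 gives $\eta(h(\zeta)-\xi)>0$ and $\eta(h(\xi)-\zeta)>0$. Hence $\eta(h(h(\xi))-\xi)>0$. By monotone convergence and time symmetry,
$$\eta(p-\xi)>0,\qquad \eta(p-\zeta)>0.\tag{3}$$
For a factor $ab^ja$, Lemma 2.1 gives instead
$$\eta\xi>0,\qquad\eta\zeta>0.\tag{4}$$

The sign of $\xi_t$ is constant along an $a$-run, and the sign of $p-\xi_t$ is constant along a $b$-run. Each of the first two runs is followed by at least two more. At the cut between them, (3) and (4) therefore give both $\eta\xi_t>0$ and $\eta(p-\xi_t)>0$. Consequently $\eta=1$, and this slope lies in $I=(0,p)$.

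Both actions preserve $I$. Thus all forward slopes from the end of the first run onward lie in $I$. Likewise, all backward slopes up to the start of the last run lie in $I$.

We also need the inequality
$$f_{ab}(\xi)=h(\lambda\xi)>\lambda h(\xi)=f_{ba}(\xi)\qquad(\xi\in I).\tag{5}$$
Direct calculation gives
$$h(\lambda\xi)-\lambda h(\xi)=\frac{\beta(1-\lambda)\bigl(1+\varepsilon\lambda\xi h(\xi)\bigr)}{1+\varepsilon\beta\lambda\xi}.$$
The number $\langle(1,0)B^k,(1,0)B^k\rangle$ is the top left entry of $B^{2k}$, so it is positive. Normalizing and taking limits gives $1+\varepsilon p^2\ge0$. Since $0<\lambda\xi h(\xi)<p^2$, inequality (5) follows.

*Step 2: a common threshold.* A *switch* is an occurrence of $ab$ or $ba$ in $w$. Its *interval* is the closed interval between its outer slopes. By Lemma 2.1, the forward slope is the upper endpoint for $ab$ and the lower endpoint for $ba$. We claim that any two of these intervals meet.

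Two overlapping switches form a factor $aba$ or $bab$. Let its outer slopes be $\xi,\zeta$. For $aba$, the intervals are $[\lambda\zeta,\xi]$ and $[\lambda\xi,\zeta]$, which meet by (4). For $bab$, they are $[\xi,h(\zeta)]$ and $[\zeta,h(\xi)]$, which meet by (3).

Now take switches beginning at cuts $s$ and $t\ge s+2$, and suppose their intervals are disjoint. By time symmetry, assume
$$\min(\xi_s,\zeta_{s+2})>\max(\xi_t,\zeta_{t+2}).\tag{6}$$
Note that $\zeta_{s+2}\in I$. There are three cases.

- One switch is $ab$ and the other is $ba$. The same increasing map takes $\xi_s$ to $\xi_{s+2}$ and $\zeta_{t+2}$ to $\zeta_t$. Hence $\xi_{s+2}>\zeta_t$, and Lemma 2.2 gives $\xi_t>\zeta_{s+2}$.

- Both are $ab$. Then $\xi_s>\zeta_{s+2}$, so
$$\xi_{s+2}>f_{ab}(\zeta_{s+2})>f_{ba}(\zeta_{s+2})>f_{ba}(\zeta_{t+2})=\zeta_t.$$
Lemma 2.2 again gives $\xi_t>\zeta_{s+2}$.

- Both are $ba$. Apply Lemma 2.2 to cuts $s$ and $t+2$. It gives
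$$f_{ba}(\xi_t)=\xi_{t+2}>\zeta_s=f_{ab}(\zeta_{s+2})>f_{ba}(\zeta_{s+2}),$$
so once more $\xi_t>\zeta_{s+2}$.

Each case contradicts (6), which proves the claim. By Helly's theorem on the line, all the intervals share a point $\kappa$.

*Step 3: balance.* Let $m$ be $w$ without its first and last runs. Within $m$, forward slopes decrease along $a$-runs and increase along $b$-runs.

Every $a$-run of $m$ is entered through a switch $ba$, before which the forward slope is at most $\kappa$. It is left through a switch $ab$, before which the forward slope is at least $\kappa$. Thus the slope before any $a$ of $m$ lies in $[\kappa,h(\kappa)]$. In the same way, the slope before any $b$ of $m$ lies in $[\lambda\kappa,\kappa]$. Both letters occur in $m$, so $\kappa\in I$.

It follows that the slope after any $a$ of $m$ is at most $\lambda h(\kappa)$, while the slope after any $b$ is at least $h(\lambda\kappa)$. By (5), the former is strictly smaller.

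Suppose $m$ contains both $aUa$ and $bUb$. Since $f_U$ is increasing, the slope after $aU$ is strictly smaller than the slope after $bU$. But the first precedes an $a$, so it is at least $\kappa$. The second precedes a $b$, so it is at most $\kappa$. This contradiction shows that $m$ is balanced. ∎

## 4 PIECEWISE PERIODIC PLANS

Toggling actions behave differently, because Lemma 2.3 forces their repetitions to gather in one place. The main work is to control the lengths of the runs of the other action.

**Theorem 4.1** *If at least one action is toggling, every word has a piecewise periodic best rearrangement and a piecewise periodic worst rearrangement.*

**Proof** By Lemma 2.3, a toggling letter has at most one run of length greater than one. If both letters are toggling, deleting these runs leaves at most three alternating factors. Each consists of at most two blocks, so $w$ consists of at most eight.

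Otherwise, name the actions so that only $b$ is toggling. Then $\lambda>0$ and $h$ is decreasing. Deleting the long $b$-run, if there is one, leaves at most two factors that avoid $bb$. It suffices to divide each of them into at most 13 blocks.

Write such a factor as
$$a^{k_0}b\,a^{k_1}b\cdots b\,a^{k_r},\qquad k_1,\dots,k_{r-1}\ge1.$$
We may assume $r\ge6$. Let $u_i$ be the forward slope just before its $i$th $b$, and let $v_i$ be the backward slope just after that $b$. Then
$$u_{i+1}=\lambda^{k_i}h(u_i),\qquad v_i=\lambda^{k_i}h(v_{i+1}).\tag{7}$$

*Step 1: locating the slopes.* Lemma 2.1 with $\Pi=b$ gives $\eta u_2>0$ and $\eta u_3>0$. If $u_2<0$, then $h(u_2)>\beta$, so $u_3>0$. Hence $\eta=1$.

Applying the same lemma with $\Pi=b$ and with $\Pi=ba^{k_i}b$ now gives
$$v_i>\lambda u_i>0,\qquad v_{i+1}>\lambda u_i\qquad(2\le i\le r-2).$$
By (7),
$$\lambda u_i<v_i<\lambda^{k_i}h(\lambda u_i)\le\lambda h(\lambda u_i).$$

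Call $\xi\in\Omega$ *stable* if $0<\xi<h(\lambda\xi)$. Every positive number below a stable number is stable. The last display and time symmetry show that $u_i$ and $v_i$ are stable for $3\le i\le r-2$.

For stable $\xi$, direct calculation and $\tau<1$ give
$$h(\xi)-\lambda h(\lambda\xi)=(1-\lambda)\,\frac{1+\varepsilon\beta\lambda\xi}{1+\varepsilon\beta\xi}\,\bigl(h(\lambda\xi)-\tau\xi\bigr)>0.\tag{8}$$

*Step 2: comparing two occurrences of $b$.* We claim that
$$u_j\ge\lambda v_i\qquad\text{if }3\le i,j\le r-2\text{ and }i-j\text{ is odd}.\tag{9}$$
Suppose instead that $u_j<\lambda v_i$.

Consider the cut just after the $i$th $b$, and the cut just before the $a$ that precedes the $j$th $b$. In either order, these cuts enclose an even number of $b$'s. Lemma 2.2 therefore gives
$$\bigl(h(u_i)-\lambda h(v_j)\bigr)\bigl(u_j/\lambda-v_i\bigr)\ge0.$$
Thus $\lambda h(v_j)\ge h(u_i)>\lambda h(\lambda u_i)$, by (8). Since $h$ is decreasing, we have both
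$$u_j/\lambda<v_i\qquad\text{and}\qquad v_j/\lambda<u_i.\tag{10}$$
In particular, all four numbers in (10) are stable.

By time symmetry, assume $i<j$. Write $w=L\,b\,S\,aba\,T$, displaying the $i$th and $j$th $b$'s. Then $\det M_S>0$. Put $\pi_0=b$ and $\pi_1=aba$, and define
$$F_{cd}=F(L\pi_cS\pi_dT)\qquad(c,d\in\{0,1\}).$$
Here $F_{01}=F(w)$, and $F_{10}$ is the value of a different rearrangement.

Let $X$ be the forward vector after $L$, and let $Z$ be the backward vector before $T$. Their slopes are $u_i$ and $v_j/\lambda$. By (2),
$$F_{00}F_{11}-F_{01}F_{10}=\varepsilon\det M_S\,[XB,XABA]\,[ZB,ZABA].$$
Both brackets are negative, by (8). Using $\varepsilon=\sigma$ and (1), we obtain
$$\sigma F_{00}F_{11}>\sigma F_{01}F_{10}>\sigma F_{01}^2.\tag{11}$$

Define the symmetric functions
$$\Phi(u,v)=\langle(1,u),(1,v)B\rangle=(1+\varepsilon\beta v)\bigl(1+\varepsilon uh(v)\bigr),\qquad R(u,v)=\frac{\Phi(\lambda u,\lambda v)}{\Phi(u,v)}.$$
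Replacing a $b$ with outer slopes $u,v$ by $aba$ multiplies $F$ by $R(u,v)$. Dividing (11) by $F_{00}F_{01}$ thus gives
$$\sigma R(u_i,v_i)>\sigma R(u_j/\lambda,v_j/\lambda)=\sigma R(v_j/\lambda,u_j/\lambda).\tag{12}$$

The function $\Phi$ is affine in each variable. It is positive at the corners of $[0,u_i]\times[0,v_i]$, because $u_i,v_i\in\Omega$ and $F(w)>0$. It is therefore positive on the whole rectangle.

On this rectangle, for $v>0$, the derivative $\partial R/\partial u$ has the sign of $\varepsilon(\lambda h(\lambda v)-h(v))$. By (8), that sign is $-\sigma$. So $\sigma R$ decreases in $u$ and, by symmetry, in $v$. Inequalities (10) and (12) now contradict each other, proving (9).

*Step 3: counting blocks.* Take $3\le i,j\le r-3$ with $i-j$ even. By (9) and (8),
$$u_{j+1}\ge\lambda v_i,\qquad h(u_j)\le h(\lambda v_{i+1})<h(v_{i+1})/\lambda.$$
All these quantities are positive. Hence (7) gives
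$$\lambda^{k_j}=\frac{u_{j+1}}{h(u_j)}>\lambda^2\frac{v_i}{h(v_{i+1})}=\lambda^{k_i+2},$$
so $k_j\le k_i+1$. The sequence $k_3,\dots,k_{r-3}$ therefore takes at most four values, two for each parity of the index.

This sequence cannot descend twice to the same value. Suppose $i<j$, with $k_{i-1}>k_i=k$ and $k_{j-1}>k_j=k$. Then $j\ge i+2$. With $U=a^kb$, these two descents give a factor $U^2SU^2$ in which $S$ ends in $a$. Thus $US\ne SU$, contrary to Lemma 2.3.

The sequence consequently has at most three descents and, by time symmetry, at most three ascents. It splits into at most seven constant stretches, each of which gives one block. The exponents $k_0,k_1,k_2,k_{r-2},k_{r-1},k_r$ account for at most six more blocks. ∎

## 5 PLAN EXISTENCE AND EVALUATION

Let $\mathcal L_n$ be the set of words of length $n$ that are nearly balanced or piecewise periodic. This set does not depend on the domain.

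**Theorem 5.1** *For small domains, plan existence is in P. The optimistic and pessimistic values of an unordered plan can be computed in polynomial time.*

**Proof** A nearly balanced word is specified by its two end runs and its balanced middle, so there are $O(n^5)$ of them. They can be listed in polynomial time, since balance is easy to test and is inherited by prefixes. A piecewise periodic word is specified by a bounded number of letters and integers at most $n$. Hence $\mathcal L_n$ can be listed in polynomial time.

By Theorems 3.1 and 4.1, $\mathcal L_n$ contains a best and a worst ordering of every multiset of $n$ actions. Each candidate can be evaluated exactly by matrix multiplication. Appending an action never lowers the success probability, so shorter plans need not be considered for plan existence. ∎

It is not necessary to enumerate this list. Let $V_n$ be the smallest subset of $\{M_wy:|w|=n\}$ that attains $\min_w xM_wy$ for every initial distribution $x$. Exact dynamic programming computes $V_{n+1}$ by discarding the unnecessary vectors from $AV_n\cup BV_n$.

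**Corollary 5.1** *In small domains, $|V_n|$ is polynomially bounded, uniformly in the transition probabilities. It is $O(n^5)$ if neither action is toggling. Exact dynamic programming therefore runs in polynomial time.*

**Proof** Each vector in $V_n$ is the unique minimizing vector for some $x$. It therefore equals $M_wy$ for one of the words supplied by Theorems 3.1 and 4.1. Discarding vectors is a planar convex-hull computation on numbers of polynomial length. ∎

The next two results show what happens when either restriction on the domain is removed.

**Theorem 5.2** *Plan existence with two non-goal states and arbitrarily many actions is NP-complete, even if no action is toggling.*

**Proof** A plan can be guessed and evaluated in polynomial time. For hardness, we reduce from EXACT COVER BY 3-SETS on $3n$ elements.

Assign the first $3n$ primes to the elements, and let $N$ be their product. Put $c=1/(1+N^2)$ and $\gamma=1/(2N)$. For each triple, let $t$ be the product of its primes, and create an action with matrix
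$$\gamma\begin{pmatrix}1/t&c(t-1/t)\\0&t\end{pmatrix}.$$
The remaining probability in each row goes to the goal. Let $x=(1,0)$.

Apart from the factor $\gamma$, multiplying these matrices multiplies their parameters $t$. A plan with $k\le n$ steps and parameter product $T$ therefore fails with probability
$$\gamma^kc\,(N^2/T+T)\ge2cN\gamma^n.$$
Equality holds exactly when $k=n$ and $T=N$, that is, when the triples form an exact cover. Take $\theta=1-2cN\gamma^n$. ∎

**Theorem 5.3** *Every word of length $n$ is the unique optimal $n$-step plan of some domain with two actions and three non-goal states.*

**Proof** Consider two independent bits, initially zero. Action $a$ clears each bit with probability $1/2$, and action $b$ sets each bit with probability $1/2$. Let $A_0$ and $B_0$ be the resulting $3\times3$ stochastic matrices on the number of ones.

If each bit is one with probability $t$, the two actions send $t$ to $t/2$ and $(1+t)/2$. Distinct words $w$ of length $n$ thus give distinct values $t(w)$.

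Given a word $w^*$, put $c=t(w^*)$ and
$$Y=\operatorname{diag}\bigl(1+c^2,\;1+c^2-c,\;1+(1-c)^2\bigr).$$
The diagonal entries lie in $[3/4,2]$, so $\frac13Y^{-1}A_0Y$ and $\frac13Y^{-1}B_0Y$ are substochastic. Use them as the two actions, starting from the state with no ones. A plan $w$ of length $n$ then fails with probability
$$3^{-n}\,\frac{1+(t(w)-c)^2}{1+c^2},$$
which is minimized only by $w^*$. ∎

## 6 CONCLUSIONS

We have shown that the sand-castle domain, and every other domain with two actions and two non-goal states, can be solved exactly in polynomial time. Optimal plans either spread the two actions evenly between two end runs or consist of a bounded number of periodic pieces. The same holds when the number of uses of each action is prescribed, and for worst plans as well as best ones.

This bears on the use of the sand castle as a benchmark. However its probabilities are tuned, $O(n^5)$ fixed candidates contain an optimal plan. Exponential running time on this family therefore reflects the search method rather than the problem.

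Two cases remain open. With two non-goal states and a fixed number of actions greater than two, the matrices need not share a symmetric form, and the reversal argument no longer applies. With three non-goal states and two actions, Theorem 5.3 rules out a short universal list of plans, but it does not rule out an efficient algorithm.

## References

Bousch, T., and Mairesse, J. 2002. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the AMS* 15.

Dance, C., and Silander, T. 2019. Optimal policies for observing time series and related restless bandit problems. *JMLR* 20.

De Luca, A.; Edson, M.; and Zamboni, L. 2023. Extremal values of semi-regular continuants and codings of interval exchange transformations. *Mathematika* 69.

Goldsmith, J.; Littman, M.; and Mundhenk, M. 1997. The complexity of plan existence and evaluation in probabilistic domains. In *UAI*.

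Hajek, B. 1985. Extremal splittings of point processes. *Mathematics of Operations Research* 10.

Huang, J. 2006. Combining knowledge compilation and search for conformant probabilistic planning. In *ICAPS*.

Hyafil, N., and Bacchus, F. 2003. Conformant probabilistic planning via CSPs. In *ICAPS*.

Kubo, S.; Makino, K.; and Sakamoto, S. 2024. Composition orderings for linear functions and matrix multiplication orderings. In *ISAAC*.

Laskawiec, P. 2025. Partial classification of spectrum maximizing products for pairs of 2×2 matrices. *Linear Algebra and its Applications*.

Littman, M.; Goldsmith, J.; and Mundhenk, M. 1998. The computational complexity of probabilistic planning. *JAIR* 9.

Lothaire, M. 2002. *Algebraic Combinatorics on Words*. Cambridge University Press.

Majercik, S., and Littman, M. 1998. MAXPLAN: A new approach to probabilistic planning. In *AIPS*.

Mignosi, F. 1991. On the number of factors of Sturmian words. *Theoretical Computer Science* 82.

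Motzkin, T., and Straus, E. 1956. Some combinatorial extremum problems. *Proceedings of the AMS* 7.

Ramharter, G. 1983. Extremal values of continuants. *Proceedings of the AMS* 89.

Wu, Z., and He, Q. 2020. Optimal switching sequence for switched linear systems. *SIAM Journal on Control and Optimization* 58.
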